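# Data-driven loop-shaping versus the best LTI controller: a sharp gap at high signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the data-driven $\mathcal H_\infty$-loop-shaping design of Berberich, Koch, Scherer and Allgöwer can be improved. The design, run with a spectral-norm noise bound $\bar w$, is compared with the best linear time-invariant controller of any order for all systems consistent with the data and the bound $\kappa\bar w$. We assume persistently exciting data, stabilizability, the usual rank condition on the unit circle, and no disturbance feedthrough. For $\alpha,\kappa>1$ with $1/\alpha^2+4/(\kappa^2-1)<1$, we prove that the design loses at most a factor $\alpha$ in performance, provided that the noise-to-signal ratio times the condition number of the filter is below a threshold. The threshold depends only on the system and on $\alpha,\kappa$, so one threshold covers all scalar filters. A first-order example shows that the statement fails if the inequality is reversed. In particular, the sharp common factor $\alpha=\kappa$ is $1+\sqrt2$. The main tool is a matrix version of the conformal map from gain margin optimization.

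## I. Introduction

Robust controllers can be computed from one noisy trajectory by semidefinite programming. An early method of this kind is [1], which builds on the closed-loop parametrization of [2]. It has two sources of conservatism, both pointed out in [1]. The set of closed loops consistent with the data is replaced by a superset, and a common quadratic Lyapunov function is used for all of them.

Subsequent work has removed the first source. Exact conditions for common quadratic certificates are given in [3], [4], the superset is compared with the exact set in [5], and [6] incorporates prior knowledge such as filters. The second source is less well understood. It is known to be a real restriction [7], and recent constant-factor results on experiment design still take common quadratic certificates as their criterion [8]. Such certificates treat the unknown real parameters like complex ones, and the ratio of the real to the complex stability radius can be arbitrarily large [9], [10].

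For a fixed objective, this conservatism vanishes with the noise. The situation is different for the loop-shaping procedure of [1, Remark 11], where the designer keeps refining a known filter. However accurate the data are, the filter can be sharpened until the noise is what limits performance. It is then natural to ask how much a better method could gain.

The goal of this paper is to answer that question for linear time-invariant (LTI) controllers. Let $\gamma_{\rm LMI}(\Psi,\bar w)$ be the performance level certified by [1] for the filter $\Psi$ and the noise bound $\bar w$. Let $\gamma_{\rm LTI}(\Psi,\bar w)$ be the best level that any LTI controller achieves on the exact set of consistent systems, with no certificate required. Under Assumptions 1 and 2 below, and for $\alpha,\kappa>1$, we show that

$$\gamma_{\rm LTI}(\Psi,\kappa\bar w)\ge\frac1\alpha\,\gamma_{\rm LMI}(\Psi,\bar w)\qquad\text{if}\qquad\frac1{\alpha^2}+\frac4{\kappa^2-1}<1,$$

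whenever the noise-to-signal ratio times the condition number of $\Psi$ is sufficiently small. The bound is uniform in the data length, in the order and magnitude profile of the filter, and in the order of the competing controller. It therefore also limits LTI designs based on parameter-dependent Lyapunov functions or dynamic multipliers. We further show that the trade-off curve is sharp and that the linear dependence on the condition number cannot be improved.

The closest earlier idea is Tannenbaum's solution of the gain margin problem [11], [12], which handles one real parameter by mapping a slit plane conformally onto the disc. For rank-one real uncertainty, a convex parametrization of the robustly stabilizing controllers is given in [13]. We extend the conformal map to a full real block of any size and show that the extension also preserves robust performance. To our knowledge, this extension is new.

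Section II states the setting. Section III proves the lower bound, Section IV shows by an example that it is sharp, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $M^\top$ for the transpose *without* conjugation, and $M^*$ for the conjugate transpose. A *real contraction* is a real matrix of norm at most one. A square matrix is *stable* if its eigenvalues lie in the open unit disc.

Transfer functions are written in the delay variable $\zeta$. We denote by $\mathcal H$ the set of matrix functions with real Taylor coefficients that are holomorphic on a neighborhood of the closed unit disc, and we set $\|H\|_\infty=\max_{|\zeta|\le1}\|H(\zeta)\|$. Stable causal finite-dimensional LTI systems correspond to the rational elements of $\mathcal H$.

We consider the system

$$x_{k+1}=A_{tr}x_k+B_{tr}u_k+B_ww_k,\qquad z_k=Cx_k+Du_k,\tag{1}$$

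with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^{m_w}$. The pair $(A_{tr},B_{tr})$ is unknown, while $B_w$ and $J=[C\ \ D]$ are known. One measured trajectory gives

$$X=[x_0\ \cdots\ x_{N-1}],\qquad U=[u_0\ \cdots\ u_{N-1}],\qquad X_+=[x_1\ \cdots\ x_N],$$

where $X_+=A_{tr}X+B_{tr}U+B_w\hat W$ for an unknown $\hat W$.

**Assumption 1.** The matrix $Z=\begin{bmatrix}X\\U\end{bmatrix}$ has full row rank, and $\|\hat W\|\le\rho\bar w$ with $\bar w>0$ and $\rho\in[0,1]$.

Only $\bar w$ is used for design. The case $\rho=1$ is the singular value bound of [1], and smaller values of $\rho$ describe a cautious bound. With $Z^\dagger=Z^\top(ZZ^\top)^{-1}$, we define the noise-to-signal ratio, the least-squares model and the set of consistent systems by

$$\varepsilon=\bar w\|Z^\dagger\|,\qquad[\hat A\ \ \hat B]=X_+Z^\dagger,$$

$$\Sigma(\bar w)=\{(A,B)\mid X_+=AX+BU+B_wW,\ \|W\|\le\bar w\}.$$

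**Assumption 2.** The pair $(A_{tr},B_{tr})$ is stabilizable, and

$$P(\zeta)=\begin{bmatrix}I-\zeta A_{tr}&-\zeta B_{tr}\\C&D\end{bmatrix}$$

has full column rank for all $|\zeta|=1$.

This assumption is standard in $\mathcal H_\infty$-control [14], and it holds for the example of [1].

A *filter* is a known system

$$\tilde x_{k+1}=A_f\tilde x_k+B_fz_k,\qquad z^f_k=C_f\tilde x_k+D_fz_k$$

with stable $A_f$ and transfer function $\Psi$. Its *condition number* $\chi(\Psi)\in[1,\infty]$ is the infimum of all $\chi\ge1$ such that $\|\Psi(\zeta)\|\,\|y\|\le\chi\|\Psi(\zeta)y\|$ for all $|\zeta|=1$ and all complex $y$. This number compares directions at the same frequency. In particular, every scalar filter $\Psi=\psi I$ has $\chi(\Psi)=1$, however strongly $|\psi|$ varies.

Next, we recall the design of [1, Corollary 10 and Section III-D]. Let $\xi=(x,\tilde x)$. The controller is $u=UG\xi$, where $XG=[I\ \ 0]$. Define

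$$A_G=\begin{bmatrix}X_+G\\ [0\ \ A_f]+B_fJZG\end{bmatrix},\qquad\tilde B=\begin{bmatrix}B_w\\0\end{bmatrix},\qquad C_G=[0\ \ C_f]+D_fJZG.$$

Each consistent closed loop has the form $\xi_+=A_G\xi+\tilde B(w+\tilde w)$, $z^f=C_G\xi$, with $\tilde w=-WG\xi$. We call the design *feasible at level $\gamma>0$* if there exist such a $G$, a matrix $\mathcal X\succ0$ and $\lambda>0$ with

$$\xi_+^\top\mathcal X\xi_+-\xi^\top\mathcal X\xi+\|C_G\xi\|^2-\gamma^2\|w\|^2+\lambda\big(\bar w^2\|G\xi\|^2-\|\tilde w\|^2\big)<0\tag{2}$$

for all $(\xi,w,\tilde w)\neq0$. This is the matrix inequality of [1], written as a quadratic form. For fixed $\lambda$, it can be transformed into a linear matrix inequality (LMI).

**Definition 3.** The number $\gamma_{\rm LMI}(\Psi,\bar w)$ is the infimum of all levels at which the design is feasible. The number $\gamma_{\rm LTI}(\Psi,\bar w)$ is the infimum of all $\gamma>0$ for which one causal finite-dimensional LTI controller $x\mapsto u$ internally stabilizes every $(A,B)\in\Sigma(\bar w)$ and keeps the $\mathcal H_\infty$-norm of $w\mapsto z^f$ at most $\gamma$. The infimum of the empty set is $\infty$.

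The guarantee of [1] gives $\gamma_{\rm LTI}(\Psi,\bar w)\le\gamma_{\rm LMI}(\Psi,\bar w)$. We seek a converse.

## III. Limits of data-driven loop-shaping

In this section, we convert an arbitrary robust LTI controller into a solution of (2). We first express (2) in the frequency domain. We then pass from real to complex uncertainty by a change of the disturbance input. Finally, we show that this change can be undone at small cost.

### A. Frequency-domain form of the design

We call $T\in\mathcal H$ a *response* if

$$T(0)=0,\qquad[I-\zeta\hat A\ \ \ {-\zeta\hat B}]\,T=\zeta B_w.\tag{3}$$

As in [15], any LTI controller that stabilizes $(\hat A,\hat B)$ yields a response $w\mapsto(x,u)$. The next lemma collects standard facts. Part ii) is a version of the equivalence of dynamic and static state-feedback [16].

**Lemma 4.** *Suppose Assumption 1 holds.*

*i) The design is feasible at level $\gamma$ if and only if there exist $s\in(0,1)$ and $G$ such that $XG=[I\ \ 0]$, $A_G$ is stable, and*

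$$\left\|\begin{bmatrix}C_G/(\gamma\sqrt s)\\ \bar wG/\sqrt{1-s}\end{bmatrix}T_\xi\right\|_\infty<1,\qquad T_\xi=\zeta(I-\zeta A_G)^{-1}\tilde B.\tag{4}$$

*ii) It is feasible at level $\gamma$ if $(\hat A,\hat B)$ is stabilizable and some response $T$ and some $s\in(0,1)$ satisfy*

$$\left\|\begin{bmatrix}\Psi J/(\gamma\sqrt s)\\ \bar wZ^\dagger/\sqrt{1-s}\end{bmatrix}T\right\|_\infty<1.\tag{5}$$

*Proof.* **Proof of i):** With $s=\lambda/(\gamma^2+\lambda)$ and $v=w+\tilde w$, we have

$$\gamma^2\|w\|^2+\lambda\|\tilde w\|^2=\gamma^2s\|v\|^2+(\gamma^2+\lambda)\|w-sv\|^2.$$

Hence it suffices to impose (2) for $w=sv$. After division by $\gamma^2s$, this is the inequality of the strict bounded real lemma for (4).

**Proof of ii):** Choose $K_0$ such that $A_0=\hat A+\hat BK_0$ is stable. The responses are exactly the functions

$$T=\begin{bmatrix}I\\K_0\end{bmatrix}\zeta(I-\zeta A_0)^{-1}(B_w+\hat BV)+\begin{bmatrix}0\\V\end{bmatrix},\qquad V\in\mathcal H,\quad V(0)=0,\tag{6}$$

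as is seen by setting $V=[-K_0\ \ I]T$. Replacing $V$ by a Taylor polynomial, we may assume that $T$ is rational.

Write the least-squares model together with the filter as

$$\xi_+=\mathcal A\xi+\mathcal Bu+\tilde Bv,\qquad e=\mathcal C\xi+\mathcal Du,$$

where $e$ is the weighted output in (5). The response defines a stable, strictly causal map $v\mapsto(\xi,u)$. Take a minimal realization with state matrix $A_c$, input matrix $B_c$ and output matrices $C_\xi,C_u$. Comparing Markov parameters and using controllability gives

$$C_\xi B_c=\tilde B,\qquad C_\xi A_c=\mathcal AC_\xi+\mathcal BC_u.$$

Append uncontrollable states with the stable state matrix $\mathcal A+\mathcal B[K_0\ \ 0]$ and the output matrices $I$ and $[K_0\ \ 0]$. Both identities persist, and $C_\xi$ now has full row rank.

With $C_e=\mathcal CC_\xi+\mathcal DC_u$, the dual bounded real lemma gives $Y_c\succ0$ such that

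$$\begin{bmatrix}A_c\\C_e\end{bmatrix}Y_c\begin{bmatrix}A_c\\C_e\end{bmatrix}^\top\prec\begin{bmatrix}Y_c-B_cB_c^\top&0\\0&I\end{bmatrix}.\tag{7}$$

Set $Y=C_\xi Y_cC_\xi^\top\succ0$ and $K=C_uY_cC_\xi^\top Y^{-1}$. By a Schur complement,

$$\begin{bmatrix}C_\xi\\C_u\end{bmatrix}Y_c\begin{bmatrix}C_\xi\\C_u\end{bmatrix}^\top\succeq\begin{bmatrix}I\\K\end{bmatrix}Y\begin{bmatrix}I\\K\end{bmatrix}^\top.$$

Multiplying (7) by $\operatorname{diag}(C_\xi,I)$ and its transpose therefore shows that (7) also holds for $(\mathcal A+\mathcal BK,\tilde B,\mathcal C+\mathcal DK,Y)$ in place of $(A_c,B_c,C_e,Y_c)$. Thus

$$G=Z^\dagger\begin{bmatrix}[I\ \ 0]\\K\end{bmatrix}$$

satisfies the conditions in i). ∎

### B. From real to complex uncertainty

For fixed dimensions, let $\Omega$ be the set of complex matrices $M$ such that $I-\Delta M$ is invertible for every real contraction $\Delta$. This set is in general unbounded. For scalars, it is the plane without the rays $(-\infty,-1]$ and $[1,\infty)$, which is the type of domain used in [11], [12].

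**Theorem 5.** *Let $M\in\Omega$. Then $I-M^\top M$ has no eigenvalue in $(-\infty,0]$. Using the principal square root, define*

$$F=M\big(I+(I-M^\top M)^{1/2}\big)^{-1},\qquad\Phi=I+F^\top F.\tag{8}$$

*Then $M\Phi=2F$ and $\|F\|<1$. Moreover, if a matrix $L$ satisfies $\|L(I-\Delta M)^{-1}\|\le1$ for all real contractions $\Delta$, then*

$$\left\|\begin{bmatrix}L\\M/2\end{bmatrix}\Phi\right\|\le1.\tag{9}$$

*Proof.* We start with an elementary observation of the type used in [17]. Let $a,b$ be complex vectors with $a^\top a=b^\top b$ and $\|a\|\ge\|b\|$. For $c\in\mathbb C$,

$$2\|\operatorname{Re}(ca)\|^2=|c|^2\|a\|^2+\operatorname{Re}(c^2a^\top a)\ge2\|\operatorname{Re}(cb)\|^2.$$

Hence $\operatorname{Re}(ca)\mapsto\operatorname{Re}(cb)$ is a well-defined real-linear map. Extended by zero on the orthogonal complement, it is a real contraction $\Delta$ with $\Delta a=b$.

Now suppose that $M^\top Mv=\sigma^2v$ with $\sigma\ge1$ and $v\ne0$. The vector $y=Mv/\sigma$ is nonzero and satisfies $M^\top y=\sigma v$ and $y^\top y=v^\top v$.

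- If $\|y\|\ge\|v\|$, choose a real contraction with $\Delta y=v$. Then $(I-\sigma^{-1}\Delta M)v=0$.
- Otherwise, choose one with $\Delta v=y$. Then $(I-\sigma^{-1}\Delta M^\top)y=0$, so $\det(I-\sigma^{-1}\Delta^\top M)=0$.

Both cases contradict $M\in\Omega$. Thus $S=(I-M^\top M)^{1/2}$ exists. It is symmetric and its eigenvalues have positive real parts. Consequently,

$$F^\top F=(I+S)^{-1}(I-S^2)(I+S)^{-1}=(I-S)(I+S)^{-1},$$

which gives $\Phi=2(I+S)^{-1}$ and $M\Phi=2F$.

The key step is to test the real matrix $\Delta_F=\frac12(F^\top+F^*)$. It satisfies $\|\Delta_F\|\le\|F\|$ and

$$(I-\Delta_FM)\Phi=I+F^\top F-(F^\top+F^*)F=I-F^*F.\tag{10}$$

If $\|F\|=1$, the left side of (10) is invertible and the right side is singular. So $\|F\|\neq1$ for every $M\in\Omega$. The segment from $0$ to $M$ lies in $\Omega$, and $F$ varies continuously along it, starting at zero. Hence $\|F\|<1$.

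Finally, (10) gives $L\Phi=L(I-\Delta_FM)^{-1}(I-F^*F)$. Therefore

$$(L\Phi)^*L\Phi\preceq(I-F^*F)^2\preceq I-F^*F,$$

which is (9). ∎

Theorem 5 turns robust performance for real uncertainty into a single norm bound. Formula (8) contains no conjugation, so it preserves stability and causality: if $M\in\mathcal H$ maps the closed disc into $\Omega$, then $F,\Phi\in\mathcal H$.

### C. A lower bound for all LTI controllers

If $T$ is a response, then $T\Phi$ misses (3) by the term $\zeta B_wF^\top F$. This term is not small, even for small noise. The next lemma will split it into a small part and a part dominated, frequency by frequency, by the performance output.

**Lemma 6.** *Let $b\neq0$ be a real polynomial whose roots lie in the open unit disc. There exists $c_b>0$ and, for each $\delta\in(0,1)$, a number $\varepsilon_b>0$ with the following property. If $F,H\in\mathcal H$, of any common size, satisfy $\|F\|_\infty\le1$ and $\|bF-H\|_\infty\le\varepsilon_b$, then $F^\top F=\Theta+R$ with $\Theta,R\in\mathcal H$ and*

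$$\|\Theta\|_\infty\le\delta,\qquad\|R(\zeta)\|\le c_b\|H(\zeta)\|\quad\text{for }|\zeta|=1.$$

*Proof.* Choose $\tau\in(0,1)$ larger than the moduli of the roots of $b$, and write $\|Q\|_\tau=\max_{|\zeta|\le\tau}\|Q(\zeta)\|$. For $Q$ holomorphic in the open disc, let

$$(\Pi Q)(\zeta)=\frac1{2\pi i}\oint_{|t|=\tau}\frac{b(t)-b(\zeta)}{(t-\zeta)b(t)}\,Q(t)\,dt$$

be its Hermite interpolation polynomial at these roots. Then $Q-\Pi Q$ is divisible by $b$, and $\Pi$ preserves real coefficients. Choose $c\ge1$, depending only on $b$ and $\tau$, such that $\|\Pi Q\|_\infty\le c\|Q\|_\tau$ for all $Q$ and $1/c\le|b|\le c$ on the circles of radius $\tau$ and $1$. Set

$$E=bF-H,\qquad\eta=\delta/(2c),$$

and require $\varepsilon_b\le\eta/(2c)$.

**Case $\|F\|_\tau\le\eta$:** The function $F_1=(F-\Pi F)/b$ lies in $\mathcal H$ and satisfies $\|F_1\|_\infty\le2c$. Take

$$R=F_1^\top H,\qquad\Theta=F_1^\top E+(\Pi F)^\top F.$$

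Then $\Theta+R=F^\top F$, $\|R\|\le2c\|H\|$ and $\|\Theta\|_\infty\le2c\varepsilon_b+\delta/2$.

**Case $\|F\|_\tau>\eta$:** By the maximum principle, $\|H(\zeta_0)\|\ge\eta/(2c)$ for some $|\zeta_0|=\tau$. Considering real and imaginary parts, we find real unit vectors $y_1,y_2$ such that $h=y_1^\top Hy_2$ satisfies $|h(\zeta_0)|\ge\eta/(4c)$.

Divide $h$ by the real finite Blaschke product of its zeros in the open disc. The quotient $o\in\mathcal H$ has no zeros there. It satisfies $|o(\zeta_0)|\ge\eta/(4c)$, and $|o|\le\|H\|\le2c$ on the unit circle. Harnack's inequality for the nonnegative harmonic function $\log(2c/|o|)$ gives $|o|\ge\eta_1$ on $|\zeta|\le\tau$, where $\eta_1>0$ depends only on $c,\tau,\delta$.

Let $E_1=o\,\Pi(E/o)$. On the unit circle, $\|E_1\|\le c\varepsilon_b|o|/\eta_1$. The function $E-E_1$ is divisible by $b$, and hence so is $H+E_1$. Take

$$R=F^\top(H+E_1)/b,\qquad\Theta=F^\top(E-E_1)/b.$$

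Then $\Theta+R=F^\top F$ and, on the unit circle,

$$\|R\|\le c(1+c\varepsilon_b/\eta_1)\|H\|,\qquad\|\Theta\|\le c\varepsilon_b(1+2c^2/\eta_1).$$

In both cases, the claim follows with $c_b=2c$ and sufficiently small $\varepsilon_b$. ∎

For $\alpha,\kappa>1$ and $\rho\in[0,1]$, we define

$$\mu=\left(\frac1{\alpha^2}+\frac4{\kappa^2-\rho^2}\right)^{1/2},\qquad r=\bar w\sqrt{\kappa^2-\rho^2}.\tag{11}$$

**Theorem 7.** *Suppose Assumption 2 holds and $\mu<1$. Then there exists $\varepsilon_0>0$, depending only on the system (1) and on $\alpha,\kappa,\rho$, such that*

$$\gamma_{\rm LMI}(\Psi,\bar w)\le\alpha\,\gamma_{\rm LTI}(\Psi,\kappa\bar w)\tag{12}$$

*for all data satisfying Assumption 1 and all filters with $\chi(\Psi)\,\varepsilon\le\varepsilon_0$.*

*Proof.* Suppose that an LTI controller achieves the level $\gamma>0$ on $\Sigma(\kappa\bar w)$. We show that the design with bound $\bar w$ is feasible at level $\alpha\gamma$. All constants hidden in $O(\cdot)$ depend only on (1) and on $\alpha,\kappa,\rho$. Set

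$$\Gamma=\frac r2Z^\dagger,\qquad\mathcal N=\begin{bmatrix}\Psi J/\gamma\\\Gamma\end{bmatrix},$$

and note that $\|\Gamma\|\le\kappa\varepsilon/2$ and $\varepsilon\le\varepsilon_0$.

**Step 1: Applying Theorem 5.** For a real contraction $\Delta\in\mathbb R^{m_w\times N}$, the system $[\hat A\ \ \hat B]+rB_w\Delta Z^\dagger$ explains the data with the noise

$$W=\hat W(I-Z^\dagger Z)-r\Delta Z^\dagger Z.$$

Since $Z^\dagger Z$ is an orthogonal projection, $WW^\top\preceq(\rho^2\bar w^2+r^2)I=\kappa^2\bar w^2I$. So all these systems lie in $\Sigma(\kappa\bar w)$ (compare [4], [5]).

Let $T$ be the response of the given controller for $\Delta=0$, and put $M=2\Gamma T$ and $L=\Psi JT/\gamma$. The closed-loop state matrices $A_{cl}(\Delta)$ satisfy

$$\det(I-\zeta A_{cl}(\Delta))=\det(I-\zeta A_{cl}(0))\,\det(I-\Delta M(\zeta)),$$

and the closed-loop map $w\mapsto z^f$ is $\gamma L(I-\Delta M)^{-1}$. Thus Theorem 5 applies at every $|\zeta|\le1$. It gives $F\in\mathcal H$ and $\Phi=I+F^\top F$ with

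$$\Gamma T\Phi=F,\qquad\|F\|_\infty<1,\qquad\|\mathcal NT\Phi\|_\infty\le1.\tag{13}$$

**Step 2: Splitting the error.** The polynomial matrix $\tilde P(\zeta)=\zeta P(1/\zeta)^\top$ satisfies $\tilde PP=\zeta P^*P$ on the unit circle. By Assumption 2, we can factor $\det(\tilde PP)=b\,b_+$ into real polynomials with roots strictly inside and strictly outside that circle, respectively. Then

$$\Lambda=[\Lambda_1\ \ \Lambda_2]=\operatorname{adj}(\tilde PP)\tilde P/b_+$$

lies in $\mathcal H$ and satisfies $\Lambda P=bI$. Both $b$ and $\Lambda$ depend only on (1).

From (3) and $[\hat A\ \ \hat B]=[A_{tr}\ \ B_{tr}]+B_w\hat WZ^\dagger$, we obtain

$$PT=\begin{bmatrix}\zeta B_w(I+\hat WZ^\dagger T)\\JT\end{bmatrix}.$$

Multiplying by $\Gamma\Lambda$ from the left and by $\Phi$ from the right gives

$$bF=\zeta\Gamma\Lambda_1B_w\big(\Phi+2\hat WF/r\big)+H,\qquad H=\Gamma\Lambda_2JT\Phi.$$

The first term is $O(\varepsilon)$, because $\|\Phi\|_\infty\le2$ and $r\ge2\bar w$. Fix $\delta\in(0,1-\mu)$. For small $\varepsilon_0$, Lemma 6 gives $\Phi=I+\Theta+R$ with

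$$\|\Theta\|_\infty\le\delta,\qquad\|R\|\le O(\varepsilon)\,\|JT\Phi\|\quad\text{on the unit circle}.\tag{14}$$

Moreover, $\|R\|_\infty\le1+\delta$.

**Step 3: Restoring the system equation.** Fix a gain $K_0$ that stabilizes $(A_{tr},B_{tr})$. The least-squares model differs from the true one by at most $\|B_w\|\varepsilon$. For small $\varepsilon_0$, the gain therefore stabilizes $(\hat A,\hat B)$, and the response $T_0$ given by (6) with $V=0$ has norm $O(1)$. Define

$$T'=(T\Phi-T_0R)(I+\Theta)^{-1}.$$

This is a response, since $\Phi-R=I+\Theta$ is invertible in $\mathcal H$.

By (13) and the definition of the condition number,

$$\|\Psi\|\,\|JT\Phi\|\le\chi(\Psi)\,\|\Psi JT\Phi\|\le\chi(\Psi)\gamma$$

on the unit circle. Together with (14), this bounds the first block of $\mathcal NT_0R$ by $O(\chi(\Psi)\varepsilon)$. The second block is $O(\varepsilon)$. Hence, for small $\varepsilon_0$,

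$$\|\mathcal NT'\|_\infty\le\frac{1+O(\varepsilon_0)}{1-\delta}<\frac1\mu.$$

For $s=(\alpha\mu)^{-2}\in(0,1)$ and the level $\alpha\gamma$, the weight in (5) equals $\mu\mathcal N$. Lemma 4 ii) completes the proof. ∎

Theorem 7 accounts for both sources of conservatism in [1], and it permits unstable poles, unstable zeros and delays. For $\rho=1$ and $\alpha=\kappa$, the condition $\mu<1$ reads $\kappa^4-6\kappa^2+1>0$, which gives the following statement.

**Corollary 8.** *Suppose Assumption 2 holds and $\kappa>1+\sqrt2$. There exists $\varepsilon_0>0$ such that*

$$\gamma_{\rm LTI}(\Psi,\bar w)\le\gamma_{\rm LMI}(\Psi,\bar w)\le\kappa\,\gamma_{\rm LTI}(\Psi,\kappa\bar w)$$

*for all scalar filters and all data satisfying Assumption 1 with $\varepsilon\le\varepsilon_0$.*

Another admissible choice in Theorem 7 is $\kappa=5$ and $\alpha=1.1$. In the regime of the theorem, the design is thus within ten percent of every LTI controller that tolerates five times the noise bound.

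### D. Minimum-phase systems

The threshold in Theorem 7 is not explicit. For the following class of models, it can be replaced by a test on the data, and no restriction on the filter is needed.

**Corollary 9.** *Suppose Assumption 1 holds and some $Q\in\mathcal H$ satisfies*

$$[I-\zeta\hat A\ \ \ {-\zeta\hat B}]\,Q=\zeta^2B_w,\qquad JQ=0,\qquad\mu\Big(1+\frac r2\|Z^\dagger Q\|_\infty\Big)<1.$$

*Then (12) holds for every filter.*

*Proof.* Carry out Step 1 above. The given controller shows that $(\hat A,\hat B)$ is stabilizable. Since $F(0)=0$, the function $T'=T\Phi-\zeta^{-1}QF^\top F$ is a response. It satisfies $\|\mathcal NT'\|_\infty\le1+\|\Gamma Q\|_\infty<1/\mu$, and Lemma 4 ii) applies as before. ∎

The two equations for $Q$ are solvable, for example, if $D=0$, $C\hat B$ is invertible, and all invariant zeros of $(\hat A,\hat B,C)$ are stable.

## IV. Example

In this section, we show that Theorem 7 is sharp. Consider

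$$x_{k+1}=u_k+w_k.\tag{15}$$

Assumption 2 holds for both outputs $z=x$ and $z=(x,u)$. For $\ell\ge1$ and $\bar w\le1/2$, the initial state $x_0=1$ and the noise $\hat W=[0\ \ \rho\bar w\ \ 0]$ generate the trajectory

$$U=[0\ \ 0\ \ \ell],\qquad X=[1\ \ 0\ \ \rho\bar w],\qquad X_+=[0\ \ \rho\bar w\ \ \ell].\tag{16}$$

These data satisfy Assumption 1 with $\varepsilon\le2\bar w$. Any number of zero samples can be inserted after the first step without affecting the arguments below.

With $r$ from (11), the set $\Sigma(\kappa\bar w)$ is given by

$$A^2+\big(\ell(1-B)-A\rho\bar w\big)^2\le r^2.$$

In particular, $|A|\le r$ and $|1-B|\le2r/\ell$. We obtain good controllers by using the scalar conformal map in the reverse direction, as in [11].

**Lemma 10.** *Let $F$ be a real polynomial with $F(0)=0$, $F'(0)=r/2$ and $\|F\|_\infty<1$. Define the polynomials*

$$g=\frac{2F}{r\zeta},\qquad h=\frac{g-1-F^2}{\zeta}.$$

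*For each $\eta\in(0,1)$ and sufficiently large $\ell$, the controller $u=(h/g)x$ internally stabilizes every $(A,B)\in\Sigma(\kappa\bar w)$. The closed loop is $(x,u)=\zeta(g,h)w/d$, where $d$ depends on $(A,B)$ and satisfies $|d|\ge\eta(1-|F|)^2$ on the closed disc.*

*Proof.* Since $g(0)=1$, the controller can be realized as $g\nu=x$, $u=h\nu$, with past values of $\nu$ as its state. The closed loop obeys $d\nu=\zeta w$, where

$$d=(1-\zeta A)g-\zeta Bh=1-\frac{2A}rF+F^2+(1-B)\zeta h.$$

Writing $A/r=\cos\varphi$, the first three terms factor as $(1-e^{i\varphi}F)(1-e^{-i\varphi}F)$. This product has modulus at least $(1-|F|)^2$. The last term tends to zero uniformly as $\ell\to\infty$. Thus the bound on $d$ holds, and the recursion for $\nu$ is stable. ∎

**Theorem 11.** *Consider (15) with $z=x$, and let $\alpha,\kappa>1$ and $\rho\in[0,1]$ satisfy $\mu>1$. For every $\varepsilon_0>0$, there exist data (16) with $\varepsilon\le\varepsilon_0$ and a scalar filter $\psi$ such that*

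$$\gamma_{\rm LMI}(\psi,\bar w)>\alpha\,\gamma_{\rm LTI}(\psi,\kappa\bar w).$$

*Proof.* Choose $\beta>\alpha$ such that $a_1=\beta^{-2}$ and $a_2=4/(\kappa^2-\rho^2)$ satisfy $a_1+a_2>1$. Let $\theta=a_1/(a_1+a_2)$, and call $\{e^{i\omega}:|\omega|<\pi\theta\}$ the band. For integers $j\ge2$, set

$$\eta_j=1-\frac1j,\qquad t_j(\omega)=\frac1{1+\exp\big(j(\cos\omega-\cos\pi\theta)\big)}.$$

On the band, $t_j\le1/2$ and $t_j\to0$. Outside its closure, $t_j\ge1/2$ and $t_j\to1$.

**Construction:** By the Weierstrass and Fejér–Riesz theorems, every positive continuous even function on the circle is a uniform limit of moduli of real polynomials without roots in the closed disc. Hence there is a real polynomial $F_j$ with $F_j(0)=0$ and $F_j'(0)>0$ such that $F_j/\zeta$ has no roots in the closed disc and

$$\eta_jt_j\le|F_j|\le t_j\quad\text{on the unit circle}.$$

Define $\bar w_j$ by $r=2F_j'(0)$. Since $\log F_j'(0)$ is the mean of $\log|F_j|$ over the circle, we have $\bar w_j\to0$. Likewise, choose a real polynomial $p_j$ with

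$$\eta_j^2(1-|F_j|)^2\le|p_j|\le\eta_j(1-|F_j|)^2\quad\text{on the unit circle}.$$

For large $j$, take $g_j$ and $\ell_j$ from Lemma 10 with $\eta=\eta_j$, and use the stable filter $\psi_j=p_j/g_j$. The controller of that lemma gives $z^f=\zeta p_jw/d$. Therefore $\gamma_{\rm LTI}(\psi_j,\kappa\bar w_j)\le1$.

**Infeasibility:** Suppose the design is feasible at level $\beta$. Take $G,s,T_\xi$ from Lemma 4 i), and let $T_x$ be the first entry of $T_\xi$. We have

$$T_x=XGT_\xi,\qquad C_GT_\xi=\psi_jT_x,\qquad\|X\|^2\le1+\bar w_j^2,$$

and $\bar w_j^2|g_j|^2=a_2|F_j|^2$ on the unit circle. Thus (4) implies, on that circle,

$$\left|\frac{T_x}{\zeta g_j}\right|^2\left(\frac{a_1|p_j|^2}s+\frac{a_2|F_j|^2}{(1-s)(1+\bar w_j^2)}\right)<1.\tag{17}$$

The function $T_x/(\zeta g_j)$ lies in $\mathcal H$ and equals one at the origin. By Jensen's inequality, the logarithm of its modulus has nonnegative mean over the circle.

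Take logarithmic means in (17), keeping only the first summand on the band and only the second elsewhere. On the band, $1/16\le|p_j|\le1$ and $|p_j|\to1$. Elsewhere, $1/4\le|F_j|\le1$ and $|F_j|\to1$ almost everywhere. Dominated convergence gives

$$\theta\log\frac{a_1}s+(1-\theta)\log\frac{a_2}{1-s}\le e_j,$$

where $e_j\to0$ does not depend on $s$ or $G$. The left side is minimal at $s=\theta$, where it equals $\log(a_1+a_2)>0$. This is a contradiction for large $j$. Since feasibility is monotone in the level, $\gamma_{\rm LMI}(\psi_j,\bar w_j)\ge\beta>\alpha$. ∎

If $\kappa^2\le4+\rho^2$, then $\mu>1$ for every $\alpha$. As $\gamma_{\rm LTI}$ is nondecreasing in the noise bound, the ratio $\gamma_{\rm LMI}/\gamma_{\rm LTI}$ at equal noise bounds is therefore unbounded, even for arbitrarily accurate data. Moreover, if the filter $p_j/g_j$ is realized with sufficiently many past values of $\nu$ as its state, the better controller is a static feedback of $(x,\tilde x)$. So the loss is caused by the certificate, and the controller structure of [1] is not to blame.

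**Remark 12.** For $\rho=0$, the set $\Sigma(\bar w)$ consists exactly of the systems $[\hat A\ \ \hat B]+\bar wB_w\Delta Z^\dagger$ with real contractions $\Delta$. By the S-lemma, (2) is then feasible whenever some static feedback of $\xi$ satisfies the strict dissipation inequality for level $\gamma$ with a common positive definite quadratic storage function. Theorem 11 with $\rho=0$ thus applies to every design based on such a certificate. For $\alpha=\kappa$, none of them can guarantee a factor below $\sqrt5\approx2.24$, whereas [1] already attains every factor above $1+\sqrt2\approx2.41$.

Finally, we show that the hypothesis on $\chi(\Psi)\varepsilon$ has the right order. Here the filter prescribes a direction at each frequency.

**Theorem 13.** *Consider (15) with $z=(x,u)$, and let $\alpha,\kappa>1$ be arbitrary. There exists $c>0$ such that, for every sufficiently small $\bar w$, some data (16) with $\rho=0$ and some filter with $\chi(\Psi)\varepsilon\le c$ violate (12).*

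*Proof.* Here $r=\kappa\bar w$ and $\varepsilon=\bar w$. Choose $t\in(0,1)$ with $2t/(1-t^2)=\kappa+1$, and let $r\le t$. The polynomial

$$F=\frac r2\zeta-\Big(t-\frac r2\Big)\zeta^3$$

satisfies $\|F\|_\infty\le t$ and $F(i)=it$. Apply Lemma 10 with $\eta=1/2$, and set

$$\Psi=\begin{bmatrix}\dfrac{r\zeta}{1+F^2}\,[h\ \ {-g}]\\[2mm] r\sigma I_2\end{bmatrix},\qquad\sigma=\frac{(1-t)^2}{20\alpha}.$$

On the unit circle, $r|g|\le2$ and $r|h|\le4$, so $r\|(g,h)\|\le5$. Hence

$$\chi(\Psi)\le1+\frac5{(1-t^2)r\sigma},$$

and $\chi(\Psi)\varepsilon$ is bounded independently of $\bar w$. The controller of Lemma 10 makes the first component of $z^f$ vanish for every consistent system. Therefore

$$\gamma_{\rm LTI}(\Psi,\kappa\bar w)\le\frac{10\sigma}{(1-t)^2}=\frac1{2\alpha}.$$

Now suppose that (4) holds at level $\gamma$, and put $T_x=XGT_\xi$ and $T_u=UGT_\xi$. Since $\|X\|=1$, we have $r\|T_x\|_\infty<\kappa$. Since $X_+=U$, we have $T_x=\zeta(1+T_u)$. The first component of $C_GT_\xi$ is thus

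$$\frac{r\zeta(hT_x-gT_u)}{1+F^2}=\frac{2F}{1+F^2}-rT_x.$$

At $\zeta=i$, its modulus exceeds $(\kappa+1)-\kappa=1$. Hence $\gamma>1$, and $\gamma_{\rm LMI}(\Psi,\bar w)\ge1$. ∎

## V. Conclusion

We have compared the loop-shaping design of [1] with all LTI controllers that are robust on the exact set of consistent systems. Under Assumptions 1 and 2, and when the noise-to-signal ratio times the filter condition number is small, the worst-case gap is described by the curve $1/\alpha^2+4/(\kappa^2-\rho^2)=1$. The bound (12) holds on one side of this curve and fails on the other, already for a first-order system. We have not decided the points on the curve itself, and the threshold is explicit only in the setting of Corollary 9. Whether time-varying or adaptive controllers can beat the bound remains open.
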